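\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\KL}{\mathsf{D}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Secret-Key Capacity of Two-Way Channel Probing with Power Control over Long Coherence Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies key generation by two-way probing of reciprocal block-fading channels. Each receiver knows its own gain, Eve's channels are independent of the users' channels, and public discussion is free. The probes may be non-Gaussian and adaptive, subject to average power limits. For single-antenna users in Rayleigh fading and an Eve with nonzero gains, the secret-key capacity per coherence period is determined up to a remainder that vanishes as the number $m$ of probes per period grows. It is the water-filling rate of the probes plus the mutual information between the two gains \emph{conditioned on the two water-filling powers}. The remainder is at least of order $1/\sqrt m$ if the gains are correlated, and at most of order $\sqrt{(\log m)/m}$ if Eve's inverse power gains have finite means. The same formula, with a vanishing remainder, is proved for multi-antenna users under general fading with finite second moments and finite mutual information between the gains, provided that Eve's channel matrices have full column rank.
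\end{abstract}

\section{Introduction}

Information-theoretic secrecy began with Shannon \cite{Shannon} and was carried to noisy one-way channels by Wyner \cite{Wyner} and by Csisz\'ar and K\"orner \cite{CK}. Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} (MAC) then showed that public discussion can produce a secret key even when the eavesdropper has the better channel. If Alice, Bob and Eve hold independent realizations of $(\cA,\cB,\cE)$, the key capacity obeys
\begin{equation}\label{eq:MAC}
\max(C_A,C_B)\le C_{key}\le C_E,
\end{equation}
where $C_A=I(\cA;\cB)-I(\cA;\cE)$, $C_B=I(\cA;\cB)-I(\cB;\cE)$ and $C_E=I(\cA;\cB|\cE)$.

Hua \cite[Theorem 1]{Hua} evaluated these bounds for a single-input single-output (SISO) Rayleigh channel whose forward and reverse gains $H_1$ and $H_2$ have correlation $\rho$. In every coherence period, Alice sends $m_1$ and Bob sends $m_2$ i.i.d. Gaussian probes of fixed power. In our notation the upper bound is
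\begin{equation}\label{eq:CE}
C_E=\alpha+m_1\xi_1+m_2\xi_2,\qquad
\xi_j=\E\log\Big(1+\frac{p_j|H_j|^2}{1+p_j\|G_j\|^2}\Big).
\end{equation}
Here $\alpha=I(H_1;H_2)=-\log(1-|\rho|^2)$, $p_j$ is the power and $G_j$ is Eve's channel. The lower bound in \eqref{eq:MAC} meets $C_E$ when $m_1m_2=0$. That case is the basis of the scheme called secret-message transmission by echoing encrypted probes (STEEP).

We ask for the capacity $C$ when the users may probe in any way they like with the same average powers. Spending more power in good periods increases the terms $m_j\xi_j$. It also tells Eve something about the gains, and so endangers the term $\alpha$. The users might try to avoid this loss by encrypted feedback, randomized powers or non-Gaussian probes. We show that such measures yield only a vanishing benefit over long coherence periods. If Eve's gains are almost surely nonzero and have finite second moments, then
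\begin{equation}\label{eq:main}
C=m_1\xi_1^*+m_2\xi_2^*+I(H_1;H_2\,|\,Q_1^*,Q_2^*)+o(1)
\end{equation}
as $m=\min(m_1,m_2)\to\infty$. Here $Q_j^*=Q_j^*(H_j)$ is the power allocation that maximizes $\xi_j$ (the water-filling power), and $\xi_j^*$ is the maximum. Note that $C$ is counted per period, so the error per probe is $o(1/m)$. If also $\rho\ne0$ and $\E\|G_j\|^{-2}<\infty$, the $o(1)$ term lies between positive multiples of $1/\sqrt m$ and $\sqrt{(\log m)/m}$.

The closest earlier work is by Khisti \cite{Khisti12,Khisti16}. It treats the harder setting in which the gains must be estimated, but its converse gives each user the gain of its receive channel. For our model that converse reads
\begin{equation}\label{eq:Khisti}
C\le m_1\xi_1^*+m_2\xi_2^*+\alpha.
\end{equation}
The accompanying scheme in \cite{Khisti12} uses constant power. Since publishing the gains achieves $m_1\xi_1^*+m_2\xi_2^*$, the question left by \eqref{eq:Khisti} is how much of $\alpha$ can be kept. Equation \eqref{eq:main} answers it. The excess of \eqref{eq:Khisti} over $C$ has a positive limit for every $\rho\ne0$, and this limit is unbounded as $|\rho|\to1$.

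Lai, Liang and Poor \cite{Lai} observed that adaptation leaks the gains, and a related tradeoff for on-off fading appears in \cite{KDW}. Here we determine the unavoidable loss over all interactive two-way protocols. Unlike the multiple-input multiple-output (MIMO) results in \cite{WBS,HuaMaksud}, ours let the probes depend on the current gains. Unlike the later work on STEEP \cite{Hua25,YuHua}, which studies particular round-trip schemes with a noisy return link, we keep the free public channel of \eqref{eq:MAC}.

Several tools are borrowed. Tracking $I(\cA;\cB|\cE)$ through a protocol is from \cite{Maurer,AC}, and was applied to reciprocal fading in \cite{Khisti12}. Handing Eve an extra variable and paying for what it adds to her knowledge is due to Renner and Wolf \cite{RW}; see also \cite{GA}. Our scheme reconciles gains and received probes as in \cite{Khisti12}. The new step is to retain the slack in the Gaussian maximum-entropy bound and to show that it controls Eve's error in estimating the optimal powers.

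Section \ref{sec:two} gives the model and bounds that hold for all $m_1,m_2$. Section \ref{sec:siso} proves \eqref{eq:main} with the bounds on its remainder, which is our main result. Section \ref{sec:mimo} extends \eqref{eq:main} to MIMO channels on which Eve's matrices have full column rank.

\section{Two-Way Adaptive Channel Probing}\label{sec:two}

Logarithms are natural. We write $\Ent$, $\ent$ and $\KL$ for entropy, differential entropy and relative entropy, $\dagger$ for conjugate transpose, and $\|\cdot\|$ for the Frobenius norm.

Link 1 runs from Alice to Bob, and link 2 from Bob to Alice. In each coherence period, link $j$ is used $m_j$ times. Its receiver and Eve obtain, respectively,
\begin{equation}
y_j(k)=H_jx_j(k)+w_j(k),\qquad e_j(k)=G_jx_j(k)+v_j(k),\qquad k=1,\dots,m_j.
\end{equation}
All noises are independent $\CN(0,I)$. Bob knows $H_1$, Alice knows $H_2$, and only Eve knows $G=(G_1,G_2)$. These matrices have finite second moments and are i.i.d. across periods. We assume that $(H_1,H_2)$ is independent of $G$, and that $\alpha=I(H_1;H_2)<\infty$.

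In the \emph{SISO model}, $H_1$ and $H_2$ are jointly circular Gaussian scalars with unit variance and correlation $\rho$, $|\rho|<1$, while Eve may have any number of antennas. This is the model of \cite{Hua} after scaling: $H_1=h_{B,A}$, $m_1=m_A$, $p_1=p_A/\sigma_B^2$, $G_1=\mathbf g_A\sigma_B/\sigma_{E,A}$, and likewise for link 2.

A \emph{protocol} $\Pi$ over $N$ periods is a fixed finite schedule of channel uses and authenticated public messages, which may be real-valued. Each probe or message is a function of the sender's current data, including private randomness. We allow each user to know its gains for all $N$ periods from the start, and we allow the periods to be interleaved. Our schemes need neither freedom, so all results also hold when the periods occur one after another.

At the end, the users compute keys $K_A,K_B$ in a finite set $\mathcal K$. The error $\epsilon$ is the total variation distance between $(K_A,K_B,\cE)$ and $(K,K,\cE)$, where $\cE$ is Eve's data and $K$ is uniform and independent of $\cE$.

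For a given protocol, symbols without a period index refer to a period drawn uniformly at random from the $N$ periods. The power constraint is
\begin{equation}\label{eq:power}
\E\tr\hat Q_j\le p_j,\qquad \hat Q_j=\frac1{m_j}\sum_{k}x_j(k)x_j(k)^\dagger,
\end{equation}
with $p_j>0$. The capacity $C$ is the supremum of the limits of $N^{-1}\log|\mathcal K|$ over protocols with $N\to\infty$ and $\epsilon\to0$. Hence
\begin{equation}
C\le\sup_\Pi R_\Pi,\qquad R_\Pi\doteq\frac{(1-2\epsilon)\log|\mathcal K|-2\log2}{N}.
\end{equation}
Since Eve is passive, $G$ and her noises are independent of all the users' data. We use this fact repeatedly.

Drop the index $j$ for a moment. For a matrix $Q\succeq0$, define
\begin{equation}
L=HQG^\dagger(I+GQG^\dagger)^{-1},\quad
V=I+H(I+QG^\dagger G)^{-1}QH^\dagger,\quad
M=V^{-1/2}H(I+QG^\dagger G)^{-1}.
\end{equation}
If $x\sim\CN(0,Q)$, then $Le$ is the conditional mean of $y$ given $e$, and $V$ is the error covariance. For an arbitrary input, define the \emph{residual}
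\begin{equation}\label{eq:res}
r=V^{-1/2}(y-Le)=Mx+n,\qquad n=V^{-1/2}(w-Lv).
\end{equation}
For $x\sim\CN(0,Q)$, the residual is $\CN(0,I)$ and independent of $e$. Therefore, given $(H,G)$,
\begin{equation}\label{eq:cov}
\E\,nn^\dagger=I-MQM^\dagger,\qquad \E\,nv^\dagger=-MQG^\dagger.
\end{equation}
Averaging over $G_j$ only, put
\begin{equation}
f_j(Q,H)=\E_{G_j}\log\det V,\qquad F_j(Q,H)=\E_{G_j}M^\dagger M.
\end{equation}

A \emph{rule} for link $j$ is a bounded measurable function $Q_j=Q_j(H_j)\succeq0$ with $\E\tr Q_j\le p_j$. If $m_j=0$, we always take $Q_j=0$ and omit link $j$ from sums. For two rules, let
\begin{equation}
R(Q_1,Q_2)=I(H_1;H_2|Q_1,Q_2)+\sum_jm_j\E f_j(Q_j,H_j).
\end{equation}

\begin{Theorem}\label{T1}
(a) For any two rules, $C\ge R(Q_1,Q_2)$.

(b) Take rules for which $F_j=F_j(Q_j,H_j)$ is bounded, and let $T_j$ be generated from $(Q_j,G_j)$ using fresh randomness. Every protocol, whether or not it follows these rules, satisfies
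\begin{equation}\label{eq:conv}
R_\Pi\le R(Q_1,Q_2)+\sum_j\Big[m_j\E\tr\big(F_j(\hat Q_j-Q_j)\big)-D_j+\mu_j+\nu_j\Big].
\end{equation}
Here, with residuals formed from $Q_j$ and with $e_j^k=(e_j(1),\dots,e_j(k))$,
\begin{align}
D_j&=\sum_{k=1}^{m_j}\E\,\KL\big(P_{r_j(k)|r_j^{k-1},e_j^k,H_j,G_j}\,\big\|\,\CN(0,I)\big),\\
\mu_j&=I(Q_j;H_{3-j}|T_j,G_j),\qquad \nu_j=I(Q_j;T_j|e_j^{m_j},G_j).
\end{align}
\end{Theorem}

We discuss the theorem first and then prove it.

\subsection{Discussion of Theorem \ref{T1}}

The variable $T_j$ is a hint about $Q_j$ that is handed to Eve. An accurate hint makes $\mu_j$ small. A hint that Eve could nearly produce herself makes $\nu_j$ small. The term $D_j$ is the rate lost by departing from Gaussian probes of covariance $Q_j$.

Suppose that rules $Q_j^*$ and numbers $\lambda_j>0$ satisfy
\begin{equation}\label{eq:KKT}
F_j\preceq\lambda_jI,\qquad(\lambda_jI-F_j)Q_j^*=0,\qquad\E\tr Q_j^*=p_j,
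\end{equation}
where $F_j=F_j(Q_j^*,H_j)$. Write
\begin{equation}\label{eq:star}
\xi_j^*=\E f_j(Q_j^*,H_j),\qquad\alpha^*=I(H_1;H_2|Q_1^*,Q_2^*),\qquad R^*=\alpha^*+m_1\xi_1^*+m_2\xi_2^*.
\end{equation}
Then Theorem \ref{T1} and \eqref{eq:power} give $C\ge R^*$ and
\begin{equation}\label{eq:conv2}
R_\Pi\le R^*+\sum_j(\mu_j+\nu_j-\Delta_j),\qquad
\Delta_j\doteq D_j+m_j\E\tr\big((\lambda_jI-F_j)\hat Q_j\big).
\end{equation}
Both terms of $\Delta_j$ are nonnegative. The next two sections build on \eqref{eq:conv2}.

Constant rules give the following.

\begin{Corollary}\label{C1}
In the SISO model with i.i.d. $\CN(0,p_j)$ probes, $C_{key}=C_E$ for all $m_1,m_2$. No protocols with $\E[\hat Q_j|H_j]\le p_j$ for $j=1,2$ achieve a higher rate.
\end{Corollary}

Indeed, take $Q_j=p_j$ and constant $T_j$. Then $R(Q_1,Q_2)=C_E$, $\mu_j=\nu_j=0$, and $F_j\in[0,1/p_j]$ is a function of $H_j$. The corollary is implicit in \cite{Khisti12} and in the remarks on full duplex in \cite{Hua}. We record it because it shows that any gain over $C_E$ must come from power control.

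\subsection{Proof of Theorem \ref{T1}}

\subsubsection{Analysis of the achievable rate}
In each period, Bob announces $Q_1$ and Alice announces $Q_2$. Link $j$ then carries i.i.d. $\CN(0,Q_j)$ probes. Let $\cA,\cB,\cE$ be the resulting data for one period. Each contains $Q=(Q_1,Q_2)$.

Let $U_j$ be a finite quantization of $(H_j,y_j^{m_j})$. By Slepian--Wolf coding over many periods, both users learn $(U_1,U_2)$ from messages of rates just above $\Ent(U_1|\cA)$ and $\Ent(U_2|\cB)$. By the leftover hash lemma, they can then extract a key at any rate below
\begin{equation*}
\Ent(U_1,U_2|\cE)-\Ent(U_1|\cA)-\Ent(U_2|\cB).
\end{equation*}
See, e.g., \cite{NT}. Both steps need only the law of large numbers for conditional log-probabilities, so continuous side information is allowed. The rate equals
\begin{equation}\label{eq:four}
I(U_1;\cA|Q)+I(U_2;\cB|Q)-I(U_1;U_2|Q)-I(U_1,U_2;\cE|Q).
\end{equation}

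Put $\alpha_Q=I(H_1;H_2|Q)\le\alpha$ and $I_j=\E\log\det(I+H_jQ_jH_j^\dagger)<\infty$. Given $Q$, the two probe sequences, the pair $(H_1,H_2)$ and $G$ are mutually independent. So, as the quantizers are refined, the four terms in \eqref{eq:four} converge to
\begin{equation*}
\alpha_Q+m_1I_1,\qquad\alpha_Q+m_2I_2,\qquad\alpha_Q,\qquad\sum_jm_j\big(I_j-\E f_j(Q_j,H_j)\big).
\end{equation*}
This proves (a).

\subsubsection{Analysis of the cost of the hints}
Generate hints independently in all periods. Let $\mathbf T$ collect them, and let $\mathbf Q$ collect the values of the rules. Now $\cA,\cB,\cE$ denote the final data of $\Pi$.

Couple $K_A$ to $K$ given $\cE$ so that they differ with probability at most $\epsilon$. Fano's inequality then shows that both $\log|\mathcal K|-\Ent(K_A|\cE)$ and $\Ent(K_A|K_B)$ are at most $\epsilon\log|\mathcal K|+\log2$. Also
\begin{equation*}
\Ent(K_A|\cE)\le I(K_A;\mathbf T|\cE)+I(K_A;K_B|\cE,\mathbf T)+\Ent(K_A|K_B).
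\end{equation*}
Given $(\mathbf Q,\cE)$, the hints are independent of $K_A$. Hence
\begin{equation}\label{eq:split}
NR_\Pi\le I(\mathbf Q;\mathbf T|\cE)+I(\cA;\cB|\cE,\mathbf T).
\end{equation}

The hints are outputs of a memoryless channel, so the first term is at most the sum over periods and links of $I(Q_j;T_j|\cE)$. Since $T_j$ depends on all other variables only through $(Q_j,G_j)$, reducing the conditioning to $(e_j^{m_j},G_j)$ and forgetting the period index can only increase this quantity. Thus
\begin{equation}\label{eq:hint}
I(\mathbf Q;\mathbf T|\cE)\le N(\nu_1+\nu_2).
\end{equation}

\subsubsection{Analysis of $I(\cA;\cB|\cE,\mathbf T)$}
Put $\cE'=(\cE,\mathbf T)$, and follow $\Phi=I(\cA;\cB|\cE')$ as the data grow. With $T=(T_1,T_2)$, its initial value is $N$ times
\begin{align}
I(H_1;H_2|T,G)&=I(Q_1;H_2|T,G)+I(H_1;Q_2|Q_1,T,G)+\alpha_Q\notag\\
&\le I(Q_1;H_2,T_2|T_1,G)+I(H_1,T_1;Q_2|T_2,G)+\alpha_Q
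=\mu_1+\mu_2+\alpha_Q.\label{eq:init}
\end{align}

A public message is a function of one user's data, so it cannot increase $\Phi$. A use of link 1 changes $\Phi$ to
\begin{equation*}
I(\cA;\cB,y|\cE',e)=I(\cA;\cB|\cE',e)+I(\cA;y|\cB,\cE',e).
\end{equation*}
The first term is at most $I(\cA,e;\cB|\cE')=\Phi$. The second equals $\ent(y|\cB,\cE',e)-d\log\pi e$, where $d$ is the dimension of $y$ and $\pi e$ is the usual constant.

The conditioning determines $H_1$, $G_1$ and the earlier residuals of this period. Averaged over periods, the increase at the $k$th use is therefore at most
\begin{align*}
&\E\log\det V+\ent\big(r(k)\,\big|\,r^{k-1},e^k,H_1,G_1\big)-d\log\pi e\\
&\qquad=\E f_1(Q_1,H_1)+\E\|r(k)\|^2-d-\E\,\KL\big(P_{r(k)|r^{k-1},e^k,H_1,G_1}\,\big\|\,\CN(0,I)\big).
\end{align*}
The current noises are independent of $x(k)$, and $G_1$ is independent of $(H_1,x(k))$. So \eqref{eq:res} and \eqref{eq:cov} give
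\begin{equation*}
\E\|r(k)\|^2-d=\E\tr\big(F_1(x(k)x(k)^\dagger-Q_1)\big),
\end{equation*}
which is finite. Link 2 is symmetric.

\subsubsection{Final form of the upper bound}
Sum these increases over all channel uses, add the initial value \eqref{eq:init}, and substitute the result and \eqref{eq:hint} into \eqref{eq:split}. This gives \eqref{eq:conv}. \hfill$\blacksquare$

\section{SISO Probing with Power Control}\label{sec:siso}

In the SISO model, let $a_j=|H_j|^2$ and $b_j=\|G_j\|^2$. Then
\begin{equation}
f_j(Q,a)=\E\log\Big(1+\frac{Qa}{1+Qb_j}\Big),\qquad
F_j(Q,a)=\frac{\partial f_j}{\partial Q}=\E\frac{a}{(1+Qb_j)(1+Qb_j+Qa)},
\end{equation}
with expectations over $b_j$. The water-filling rule is
\begin{equation}\label{eq:wf}
Q_j^*(a)=0\quad\text{for }a\le\lambda_j,\qquad F_j(Q_j^*(a),a)=\lambda_j\quad\text{for }a>\lambda_j,
\end{equation}
where $\lambda_j$ is chosen so that $\E Q_j^*(a_j)=p_j$. If $m_j=0$, set $\lambda_j=\infty$ and $Q_j^*=0$. Define $\xi_j^*$, $\alpha^*$ and $R^*$ by \eqref{eq:star}, and let
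\begin{equation}
\omega_j(m)=\E\min\Big\{1,\Big(1+\frac1{b_j}\Big)\sqrt{\frac{\log m}{m}}\Big\}.
\end{equation}

\begin{Theorem}\label{T2}
Consider the SISO model with $b_1,b_2>0$ almost surely. Let $m$ be the smallest nonzero number among $m_1,m_2$. Then $C\ge R^*$, and
\begin{equation}\label{eq:alpha}
\alpha^*=\alpha-I(a_1;a_2)+\Prob(\Omega)\,I(a_1;a_2|\Omega),\qquad\Omega=\{a_1\le\lambda_1,\ a_2\le\lambda_2\}.
\end{equation}
There are positive constants $c$, $c'$ and $m_0$, depending only on $\rho$, $p_1$, $p_2$ and the laws of $b_1,b_2$, such that for $m\ge m_0$,
\begin{align}
C&\le R^*+c\sum_{j:\,m_j>0}\omega_j(m_j),\label{eq:upper}\\
C&\ge R^*+c'/\sqrt m\qquad\text{if }\rho\ne0.\label{eq:lower}
\end{align}
\end{Theorem}

\subsection{Discussion of Theorem \ref{T2}}

By dominated convergence $\omega_j(m)\to0$, which gives \eqref{eq:main}. The condition $\E[1/b_j]<\infty$ holds if Eve's gain is constant, or if she has at least two antennas in i.i.d. Rayleigh fading. Under this condition, the exponent of the remainder is determined.

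\begin{Corollary}
If in addition $\rho\ne0$ and $\E[1/b_j]<\infty$ for $j=1,2$, then for some constant $c''$ and all $m\ge m_0$,
\begin{equation}
\frac{c'}{\sqrt m}\le C-\big(m_1\xi_1^*+m_2\xi_2^*+\alpha^*\big)\le c''\sqrt{\frac{\log m}{m}}.
\end{equation}
\end{Corollary}

Since $f_j$ is strictly concave in $Q$ and $Q_j^*$ is not constant, $\xi_j^*>\xi_j$ on each link in use. So $C$ eventually exceeds the upper bound \eqref{eq:CE} for fixed probes, by an amount linear in the numbers of probes.

To compare with \eqref{eq:Khisti}, let $m_1>0$. The chain rule gives
\begin{equation*}
\alpha-\alpha^*=I(Q_1^*;H_2)+I(H_1;Q_2^*|Q_1^*)\ge I(Q_1^*;a_2).
\end{equation*}
The right side is positive for $\rho\ne0$, because $\E[a_2|a_1]=1-|\rho|^2+|\rho|^2a_1$. As $|\rho|\to1$, the rule $Q_1^*$ stays fixed and $(Q_1^*,a_2)$ converges in law to $(Q_1^*,a_1)$. The latter pair has infinite mutual information. By lower semicontinuity, $\alpha-\alpha^*\to\infty$.

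Formula \eqref{eq:alpha} separates the magnitudes of the gains from their phases, a distinction also studied in \cite{Rottenberg}. The secrecy $\alpha-I(a_1;a_2)$ carried by the phases is kept in full. The secrecy carried by the magnitudes survives only in periods where both links are silent. Raising a cutoff by $\tau$ creates more such periods. This gains order $\tau$ and costs order $m\tau^3$, which is the origin of \eqref{eq:lower}.

\subsection{Proof of Theorem \ref{T2}}

In the first five steps we treat one link, drop its index, and write $m$ for its number of probes. We take $m$ large, and $c$ denotes constants that may change from line to line. Neither the constants nor the threshold on $m$ depend on the protocol.

\subsubsection{Analysis of $Q^*$}
For $a>0$, the function $F(Q,a)$ is continuous and strictly decreasing in $Q$, with $F(0,a)=a$ and $0<F(Q,a)<1/Q$. So \eqref{eq:wf} has a unique solution for every $\lambda>0$, and $Q^*<1/\lambda$. Its mean decreases continuously from $\infty$ to $0$ as $\lambda$ increases, which fixes $\lambda$. We have $F(Q^*,a)=\min(a,\lambda)$. Thus \eqref{eq:KKT} holds, $C\ge R^*$, and
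\begin{equation}\label{eq:Delta}
\Delta=D+m\,\E[(\lambda-a)^+\hat Q].
\end{equation}

Let $\beta=|M|^2=a/\big((1+Qb)(1+Qb+Qa)\big)\le a$. Differentiation gives
\begin{equation}\label{eq:der}
\frac{\partial F}{\partial a}=\E\frac1{(1+Qb+Qa)^2},\qquad
-\frac{\partial F}{\partial Q}=\E\Big[\beta\Big(\frac{a+b}{1+Qa+Qb}+\frac b{1+Qb}\Big)\Big]\le a(a+2\E b).
\end{equation}
Take $a>\lambda$ and $Q=Q^*(a)$. By Jensen's inequality, the first expression lies between $(1+(a+\E b)/\lambda)^{-2}$ and $1$. The second is at least $\lambda^2/2$, since $\E\beta=\lambda$ and $Q+1/(a+b)\le2/\lambda$. The implicit function theorem yields
\begin{equation}\label{eq:slope}
\frac1{c(1+a)^4}\le\frac{dQ^*}{da}\le\frac2{\lambda^2},\qquad a>\lambda.
\end{equation}
In particular, a positive value of $Q^*$ determines $a$. Since $a$ has density $e^{-a}$, a change of variable gives
\begin{equation}\label{eq:strip}
\E\big[(1+a)\,1\{0<Q^*\le u\}\big]\le c\min(1,u),\qquad u>0.
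\end{equation}

\subsubsection{Analysis of Eve's estimate of $Q^*$}
We use a Chernoff bound that permits feedback.

\begin{Lemma}\label{L1}
Let $z(k)=u(k)+n(k)$ for $k=1,\dots,m$. Here $u(k)$ is determined by the past, and $n(k)\sim\CN(0,\sigma^2)$ is independent of the past, with $\sigma^2\le1$. Put $S=\frac1m\sum_k|z(k)|^2$ and $\bar S=\sigma^2+\frac1m\sum_k|u(k)|^2$. For $0<s\le1/2$,
\begin{equation*}
\Prob\{|S-\bar S|>s(1+2\bar S)\}\le2e^{-ms^2}.
\end{equation*}
\end{Lemma}
\begin{IEEEproof}
For $\theta=\pm s$, the inequality $-\log(1-x)\le x/(1-x)$ gives
\begin{equation*}
\log\E\big[e^{\theta|z(k)|^2}\,\big|\,\text{past}\big]=\frac{\theta|u(k)|^2}{1-\theta\sigma^2}-\log(1-\theta\sigma^2)\le(\theta+2s^2)(|u(k)|^2+\sigma^2).
\end{equation*}
Hence $\E\exp\big(m[\theta(S-\bar S)-2s^2\bar S]\big)\le1$. Apply Markov's inequality for each sign.
\end{IEEEproof}

Set $s=3\sqrt{(\log m)/m}\le1/4$, so that $e^{-ms^2}=m^{-9}$. We first show that $\hat Q$ is close to $Q^*$. Given $(H,G)$, the lemma applies to the residuals, with
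\begin{equation*}
S=\frac1m\sum_k|r(k)|^2,\qquad\bar S=1+\beta(\hat Q-Q^*).
\end{equation*}

Let $P_0$ be the law of $m$ i.i.d. $\CN(0,1)$ residuals. The lemma gives $P_0\{|S-1|>3s\}\le2m^{-9}$. By the chain rule and convexity, $\KL(P_{r^m}\|P_0)\le D$. For any event $W$ and $\theta>0$, the variational formula for relative entropy gives
\begin{equation}\label{eq:DV}
\theta P(W)\le\KL(P\|P_0)+\log\big(1+e^\theta P_0(W)\big).
\end{equation}
With $\theta=8\log m$, we obtain under the true law
\begin{equation}\label{eq:S}
\Prob\{|S-1|>3s\}\le\frac{D+2/m}{8\log m}.
\end{equation}

If $|S-1|\le3s$ and $|S-\bar S|\le s(1+2\bar S)$, then $|\bar S-1|\le6s+2s|\bar S-1|$, and so $\beta|\hat Q-Q^*|\le12s$. On the event $\{a\ge\lambda/2,\ b\le2\E b\}$, the quantity $\beta$ is at least a constant $\beta_0>0$. Put $\delta_0=12s/\beta_0$. The event $\{b\le2\E b\}$ has probability at least $1/2$ and is independent of $(a,\hat Q)$. Therefore \eqref{eq:S} and Lemma \ref{L1} give
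\begin{equation}\label{eq:on}
\Prob\{|\hat Q-Q^*|>\delta_0,\ a\ge\lambda/2\}\le\frac D{4\log m}+\frac cm.
\end{equation}
For $a<\lambda/2$ we have $Q^*=0$. By Markov's inequality, for large $m$,
\begin{equation}\label{eq:off}
\Prob\{\hat Q>\delta_0,\ a<\lambda/2\}\le\frac{2\E[(\lambda-a)^+\hat Q]}{\lambda\delta_0}\le\frac{m\,\E[(\lambda-a)^+\hat Q]}{4\log m}.
\end{equation}

Eve's matched filter output $z(k)=G^\dagger e(k)/\sqrt b$ is $\sqrt b\,x(k)$ plus $\CN(0,1)$ noise. Let her estimate be
\begin{equation*}
\tilde Q=\frac1b\Big(\frac1m\sum_k|z(k)|^2-1\Big).
\end{equation*}
By Lemma \ref{L1}, $|\tilde Q-\hat Q|\le s(3/b+2\hat Q)$ except with probability at most $2m^{-9}$. If also $|\hat Q-Q^*|\le\delta_0\le1$, then
\begin{equation*}
|\tilde Q-Q^*|\le\delta\doteq c_1s(1+1/b)
\end{equation*}
for a suitable constant $c_1\ge1$. Combining this with \eqref{eq:Delta}, \eqref{eq:on} and \eqref{eq:off},
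\begin{equation}\label{eq:q}
q\doteq\Prob\{|\tilde Q-Q^*|>\delta\}\le\frac\Delta{4\log m}+\frac cm.
\end{equation}
Note that $\delta$ is a function of $b$, that $\delta\ge1/\sqrt m$, and that $\E\min(1,\delta)\le c\,\omega(m)$.

\subsubsection{Analysis of $\nu$}
Let $Z$ be a fresh real standard Gaussian variable, and choose the hint
\begin{equation}
T=\begin{cases}Q^*+\sqrt\delta\,Z,&Q^*>3\delta,\\ \perp,&Q^*\le3\delta,\end{cases}
\end{equation}
where $\perp$ is an erasure symbol. Put $J=1\{Q^*>3\delta\}$ and $B=1\{|\tilde Q-Q^*|>\delta\}$. Since $T$ depends on Eve's data only through $(Q^*,b)$,
\begin{equation}\label{eq:nu3}
\nu\le I(Q^*;T|\tilde Q,b)\le\Ent(B)+\Ent(J|\tilde Q,b,B)+I(Q^*;T|\tilde Q,b,B,J).
\end{equation}

For the first term, comparison with a Bernoulli law of parameter $1/(m+1)$ gives $\Ent(B)\le q\log m+1/m$.

For the second term, suppose $B=0$. Then $J$ is determined by $(\tilde Q,b)$ unless $|\tilde Q-3\delta|\le\delta$, in which case $\delta\le Q^*\le5\delta$. By \eqref{eq:strip}, the term is at most $q\log2+c\,\omega(m)$.

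The third term receives no contribution from $J=0$. On $J=1$, it is the information across a Gaussian channel of noise variance $\delta$. If $B=0$, the conditional variance of $Q^*$ is at most $\delta^2$, so the information is at most $\delta/2$. This is at most $c\min(1,\delta)$, because $J=1$ forces $\delta<1/(3\lambda)$. If $B=1$, the information is at most $\frac12\log(1+\sqrt m/\lambda^2)\le\frac12\log m$.

Adding the three bounds and using \eqref{eq:q} and $(\log m)/m\le\omega(m)$,
\begin{equation}\label{eq:nu}
\nu\le2q\log m+c\,\omega(m)\le\Delta/2+c\,\omega(m).
\end{equation}

\subsubsection{Analysis of $\mu$}
Let $H'$ be the gain of the other link, let $t=|H|=\sqrt a$, and let $P_t$ be the law of $H'$ given $t$. This law is the mixture of $\CN(|\rho|te^{i\phi},1-|\rho|^2)$ over a uniform phase $\phi$. By joint convexity of relative entropy,
\begin{equation}\label{eq:kappa}
\KL(P_t\|P_{t'})\le\kappa(t-t')^2,\qquad\kappa=\frac{|\rho|^2}{1-|\rho|^2}.
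\end{equation}

Fix $b$. Since $H'-Q^*-T$ is a Markov chain, any family of laws $\Lambda_T$ satisfies
\begin{equation*}
I(Q^*;H'|T)\le\E\,\KL(P_{H'|Q^*}\|\Lambda_T).
\end{equation*}
Take $\Lambda_\perp=P_{H'|Q^*=0}$. For real $T$, take $\Lambda_T=P_{\hat t}$ with $\hat t=\E[t|T]$.

The event $Q^*=0$ contributes nothing. On $0<Q^*\le3\delta$, the law $\Lambda_\perp$ is a mixture of laws $P_{t'}$ with $0\le t'\le t$. The divergence is then at most $\kappa a$, so by \eqref{eq:strip} this event contributes at most $c\min(1,\delta)$.

For the event $J=1$, let $(t',Z')$ be a conditionally independent copy of $(t,Z)$ given $T$, and put $a'=t'^2$. On this event $a,a'>\lambda$ and $Q^*(a)-Q^*(a')=\sqrt\delta\,(Z'-Z)$. By \eqref{eq:slope},
\begin{equation*}
|t-t'|\le\frac{|a-a'|}{2\sqrt\lambda}\le c\sqrt\delta\,(1+a+a')^4|Z-Z'|.
\end{equation*}
Marginally, $a,a'$ are exponential and $Z,Z'$ are standard Gaussian. So the Cauchy--Schwarz inequality gives
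\begin{equation*}
\E[(t-\hat t)^2J]=\tfrac12\E[(t-t')^2J]\le c\,\delta.
\end{equation*}
The left side is zero when $\delta\ge1/(3\lambda)$. Using \eqref{eq:kappa} and averaging over $b$, we conclude that
\begin{equation}\label{eq:mu}
\mu\le c\,\omega(m).
\end{equation}

\subsubsection{Final form of the upper bound}
By \eqref{eq:nu} and \eqref{eq:mu}, $\mu+\nu-\Delta\le c\,\omega(m)$ on each link in use, for every protocol. Now \eqref{eq:conv2} gives \eqref{eq:upper}.

\subsubsection{Analysis of $\alpha^*$}
The law of $(H_1,H_2)$ is invariant under a common rotation. So each of the two phases, taken alone, is independent of $(a_1,a_2)$. For any function $W$ of $(a_1,a_2)$, the chain rule then gives
\begin{equation*}
I(H_1;H_2|W)=I(a_1;a_2|W)+I(H_1;H_2|a_1,a_2).
\end{equation*}
Apply this with $W$ constant and with $W=(Q_1^*,Q_2^*)$, and subtract. In the second case, $W$ equals $(0,0)$ exactly on $\Omega$, and outside $\Omega$ it determines $a_1$ or $a_2$. This proves \eqref{eq:alpha}.

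\subsubsection{Final form of the lower bound}
Let $\rho\ne0$, and assume $m_1=m$ without loss of generality. For small $\tau>0$, define
\begin{equation*}
Q_1=(1+\eta)\,Q_1^*\,1\{a_1>\lambda_1+\tau\},
\end{equation*}
with $\eta$ chosen so that $\E Q_1=p_1$. By \eqref{eq:slope}, $Q_1^*=O(\tau)$ on the removed interval, and so $\eta=O(\tau^2)$. The two rules have equal means and differ only where $F_1(Q_1^*,a_1)=\lambda_1$. The linear term in Taylor's formula therefore averages to zero, and \eqref{eq:der} gives
\begin{equation}\label{eq:loss}
\xi_1^*-\E f_1(Q_1,a_1)\le\tfrac12\E\big[a_1(a_1+2\E b_1)(Q_1-Q_1^*)^2\big]\le c_2\tau^3.
\end{equation}

Let $\Omega_\tau=\{Q_1=Q_2^*=0\}$ and $\Omega_\tau'=\Omega_\tau\cap\{Q_1^*>0\}$. Since $Q_1$ is a function of $Q_1^*$,
\begin{equation}\label{eq:gain}
I(H_1;H_2|Q_1,Q_2^*)-\alpha^*=I(Q_1^*;H_2|Q_1,Q_2^*)\ge\Prob(\Omega_\tau')\,\KL\big(P_{a_2|\Omega_\tau'}\big\|P_{a_2|\Omega_\tau}\big).
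\end{equation}
The joint density of $(a_1,a_2)$ is
\begin{equation*}
\varphi(x,y)=\frac1{1-|\rho|^2}\exp\Big(-\frac{x+y}{1-|\rho|^2}\Big)\,\mathrm I_0\Big(\frac{2|\rho|\sqrt{xy}}{1-|\rho|^2}\Big),
\end{equation*}
where $\mathrm I_0$ is the modified Bessel function. As $\tau\to0$, we have $\Prob(\Omega_\tau')/\tau\to\int_0^{\lambda_2}\varphi(\lambda_1,y)\,dy>0$. By Scheff\'e's lemma, the two laws in \eqref{eq:gain} converge in total variation. Their limits have densities on $(0,\lambda_2)$ proportional to $\varphi(\lambda_1,y)$ and to $\int_0^{\lambda_1}\varphi(x,y)\,dx$.

The ratio of the second function to the first is continuous in $y$. It is strictly smaller at each $y>0$ than at $y=0$, because $\mathrm I_0$ is strictly increasing. So the two limits differ. By Pinsker's inequality, \eqref{eq:gain} is at least $c_3\tau$ for small $\tau$, with $c_3>0$.

Theorem \ref{T1}(a) and \eqref{eq:loss} now give $C\ge R^*+c_3\tau-c_2m\tau^3$. The choice $\tau=\sqrt{c_3/(2c_2m)}$ proves \eqref{eq:lower}. \hfill$\blacksquare$

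\section{MIMO Probing with Covariance Control}\label{sec:mimo}

We return to the general model of Section \ref{sec:two}. The users may have any numbers of antennas, and the fading need not be Gaussian.

\begin{Theorem}\label{T3}
Suppose that, for $j=1,2$, $\Prob\{H_j\ne0\}>0$ and $G_j$ has full column rank almost surely. Then $\E f_j(Q_j,H_j)$ has an almost surely unique maximizing rule $Q_j^*$. Moreover, $C\ge R^*$ for all $m_1,m_2$, and
\begin{equation}\label{eq:mimo}
\lim_{m_1,m_2\to\infty}\big(C-m_1\xi_1^*-m_2\xi_2^*\big)=I(H_1;H_2|Q_1^*,Q_2^*).
\end{equation}
\end{Theorem}

\subsection{Discussion of Theorem \ref{T3}}

The rank condition requires Eve to have at least as many antennas as either user. This is the strong-Eve regime emphasized for STEEP in \cite{YuHua}. In this regime, announcing the optimal covariance matrices in public, including their beam directions, loses only $o(1)$ nats per period. The theorem gives no rate of convergence.

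\subsection{Proof of Theorem \ref{T3}}

\subsubsection{Analysis of $Q^*$}
Drop the link index and fix $H$. Apply an input $x\sim\CN(0,Q')$, but form the residual from $Q$. For each $G$,
\begin{equation*}
\log\det V(Q')-\log\det V(Q)=\ent(r|e)-d\log\pi e\le\E\|r\|^2-d=\tr\big(M^\dagger M(Q'-Q)\big).
\end{equation*}
Averaging over $G$ gives
\begin{equation}\label{eq:tangent}
f(Q',H)\le f(Q,H)+\tr\big(F(Q,H)(Q'-Q)\big).
\end{equation}
Equality requires $r$ to be independent of $e$ for almost every $G$. By \eqref{eq:cov}, this means $M(Q'-Q)G^\dagger=0$. Since $G$ has full column rank, equality in \eqref{eq:tangent} therefore implies $F(Q,H)(Q'-Q)=0$.

By \eqref{eq:res} and \eqref{eq:cov}, the matrix $V^{-1/2}[I,\,-L]$ is a contraction. Since $M=V^{-1/2}(H-LG)$,
\begin{equation}\label{eq:dom}
M^\dagger M\preceq H^\dagger H+G^\dagger G.
\end{equation}
So $F$ is continuous by dominated convergence. Together with \eqref{eq:tangent}, this shows that $f$ is concave in $Q$ (cf. \cite{WBS}) with gradient $F$.

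Let $\lambda>0$. Since $f$ grows at most logarithmically, $f(Q,H)-\lambda\tr Q$ has a maximizer $Q\succeq0$. It satisfies $F\preceq\lambda I$ and $(\lambda I-F)Q=0$, where $F=F(Q,H)$. If $Q'$ is another maximizer, then \eqref{eq:tangent} must hold with equality and $(\lambda I-F)Q'=0$. Hence
\begin{equation*}
\lambda(Q'-Q)=F(Q'-Q)+(\lambda I-F)(Q'-Q)=0.
\end{equation*}

Call the unique maximizer $Q_\lambda(H)$. By \eqref{eq:cov}, $\lambda\tr Q_\lambda=\E_G\tr(MQ_\lambda M^\dagger)\le d$. This bound and uniqueness make $Q_\lambda(H)$ continuous in $(\lambda,H)$. If $H\ne0$, then $F(Q,H)\ne0$ for every $Q$, so $\tr Q_\lambda(H)\to\infty$ as $\lambda\to0$. Thus some $\lambda$ gives $\E\tr Q_\lambda(H)=p$. The resulting rule $Q^*$ is the almost surely unique maximizer and satisfies \eqref{eq:KKT}. In particular, $C\ge R^*$.

\subsubsection{Analysis of $\hat Q$}
Take any sequence with $m_1,m_2\to\infty$. With constant hints we have $\nu_j=0$ and $\mu_j\le\alpha$, so \eqref{eq:conv2} shows that $C$ is finite. For each $(m_1,m_2)$, choose a protocol with $R_\Pi\ge C-1/\min(m_1,m_2)$. Then \eqref{eq:conv2} and $C\ge R^*$ give
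\begin{equation}\label{eq:bounded}
\Delta_1+\Delta_2\le2\alpha+1.
\end{equation}
We claim that $\hat Q-Q^*\to0$ in probability on each link. Write $m$ for the number of probes on the link, and let
\begin{equation*}
\Psi=\frac1m\sum_kr(k)e(k)^\dagger.
\end{equation*}

Define a reference law $P_0$ as follows. Draw $(H,G)$ from its true law. For each $k$, draw $e(k)$ from its true conditional law given $(H,G,e^{k-1},r^{k-1})$, and then draw a fresh $r(k)\sim\CN(0,I)$. The relative entropy of the true law with respect to $P_0$ is exactly $D$.

Under $P_0$, the partial sums of $r(k)e(k)^\dagger$ form a martingale. Stop it just before the accumulated energy of $e(k)$ exceeds $m\ell$. Chebyshev's inequality gives, for $\gamma,\ell>0$,
\begin{equation*}
P_0\Big\{\|\Psi\|>\gamma,\ \sum_k\|e(k)\|^2\le m\ell\Big\}\le\frac{d\ell}{m\gamma^2}.
\end{equation*}
By \eqref{eq:bounded} and \eqref{eq:DV} with $\theta=\log m$, the true probability of this event also tends to zero. Under the true law, $\frac1m\sum_k\|e(k)\|^2$ has bounded mean. Letting $\ell\to\infty$ shows that $\Psi\to0$ in probability.

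Under the true law, \eqref{eq:cov} shows that $r(k)e(k)^\dagger$ has conditional mean $M(x(k)x(k)^\dagger-Q^*)G^\dagger$ given the gains and the full past. By \eqref{eq:dom}, the conditional variances sum to at most
\begin{equation*}
c\,m\,(1+\|H\|^2+\|G\|^2)(1+\tr\hat Q),
\end{equation*}
where $c$ depends only on the dimensions. This sum divided by $m$ is bounded in probability. The same stopping argument then gives $\Psi-M(\hat Q-Q^*)G^\dagger\to0$ in probability.

Hence $M(\hat Q-Q^*)G^\dagger\to0$ in probability. Multiply on the left by $M^\dagger$ and on the right by $G(G^\dagger G)^{-1}$. The laws of these factors do not depend on $m$, so $M^\dagger M(\hat Q-Q^*)\to0$ in probability. On $\{\tr\hat Q\le\ell\}$, the bound \eqref{eq:dom} gives uniform integrability and thus convergence in mean. Average over $G$, which is independent of $(H,\hat Q)$, and let $\ell\to\infty$. We obtain
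\begin{equation}\label{eq:F1}
F(\hat Q-Q^*)\to0\quad\text{in probability}.
\end{equation}

Next, \eqref{eq:bounded} gives $\E\tr((\lambda I-F)\hat Q)\le(2\alpha+1)/m$. We also have $(\lambda I-F)Q^*=0$ and
\begin{equation*}
\|(\lambda I-F)\hat Q\|^2\le\lambda\,\tr\hat Q\,\tr\big((\lambda I-F)\hat Q\big).
\end{equation*}
So $(\lambda I-F)(\hat Q-Q^*)\to0$ in probability. Adding \eqref{eq:F1} proves the claim.

\subsubsection{Final form of the limit}
With $G^+=(G^\dagger G)^{-1}G^\dagger$, Eve can compute
\begin{equation*}
\tilde Q=G^+\Big(\frac1m\sum_ke(k)e(k)^\dagger-I\Big)(G^+)^\dagger.
\end{equation*}
Her noises are independent of the probes, so Chebyshev's inequality and \eqref{eq:power} give $\tilde Q-\hat Q\to0$ in probability. Hence $\tilde Q-Q^*\to0$ in probability.

Choose nested finite partitions of the space of Hermitian matrices that generate the Borel sets, with cell boundaries of probability zero under the law of $Q_j^*$. Fix one partition, and let the hint $T_j$ be the cell containing $Q_j^*$. The cell containing $\tilde Q_j$ equals $T_j$ with probability tending to one. By Fano's inequality, $\nu_j\le\Ent(T_j|\tilde Q_j)\to0$. Now \eqref{eq:conv2} yields
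\begin{equation*}
\limsup\,(C-R^*)\le\mu_1+\mu_2=\sum_j\big[I(Q_j^*;H_{3-j})-I(T_j;H_{3-j})\big].
\end{equation*}
Each mutual information here is at most $\alpha<\infty$, so the right side tends to zero as the partitions are refined. Together with $C\ge R^*$, this proves \eqref{eq:mimo}. \hfill$\blacksquare$

\section{Conclusion}

The bounds of \cite{Hua} concern Gaussian probes of fixed power. For the same channel, with nonzero gains at Eve, we have found the secret-key capacity over all probing strategies up to a term that vanishes for long coherence periods. It is approached by announcing the water-filling powers and hashing the reconciled gains and received probes. The reciprocity term that remains is $I(H_1;H_2|Q_1^*,Q_2^*)$, which is strictly below the term $\alpha$ in \eqref{eq:Khisti} whenever $\rho\ne0$. The formula extends to MIMO channels when Eve's matrices have full column rank.

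All results assume exact receiver knowledge of the gains, an eavesdropper with independent channels, and free public discussion. The exact capacity for short periods, the factor $\sqrt{\log m}$ between our bounds on the remainder, and the case of a rank-deficient Eve are not settled here.

\end{document}
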